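# Certifying Minimum Rank via Constraint Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The online learning algorithms of Meka, Jain, Caramanis and Dhillon minimize rank over a polyhedron within a factor $O(1/\epsilon^2)$, at constraint violation $\epsilon$. They certify this factor with a single weighted average of the constraints. We ask how much more can be certified with several averages, and determine the trade-off for the unit ball of every orthogonally invariant norm, with or without a semi-definiteness constraint. For the Frobenius ball there is a sharp threshold at the factor $1/(4\epsilon^2)$. One average certifies this factor, while improving it by any fixed percentage at rank $k$ takes $\exp(\Omega(k^2/\epsilon^2))$ averages. On the other hand, $\exp(O(k^2/\epsilon^2))$ of the original constraints certify the factor $1$, whatever the size of the matrices and the number of constraints. This gives a dimension-free Helly theorem that preserves rank, with an exponent that is optimal up to a constant.

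## 1. Introduction

An approximation guarantee for a minimization problem rests on a lower bound for the optimum. In this paper we study the lower bounds available for rank minimization over a polyhedron:

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \langle A_i,X\rangle\ge b_i\ \ (1\le i\le m),\qquad X\in\mathcal C. \tag{RMP}$$

Here $\mathcal C\subseteq\mathbb R^{n\times n}$ is compact and convex, and the constraints are scaled so that $\|A_i\|_F\le1$. We assume that the feasible set $\mathbb F$ is non-empty and write $k^*$ for the optimal rank. A matrix in $\mathcal C$ is *$\epsilon$-feasible* if it violates no constraint by more than $\epsilon$.

Call a convex combination of the constraints an *aggregate*. Meka et al. (2008) observed that, for common sets $\mathcal C$, rank can be minimized exactly subject to one aggregate. They let an online learner choose the aggregates and averaged the resulting solutions. When $\mathcal C$ lies in the unit Frobenius ball, this gives an $\epsilon$-feasible matrix of rank $O(k^*/\epsilon^2)$.

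Their analysis uses only the first term of a hierarchy of lower bounds. Define

$$k_N=\max_{N\text{ aggregates}}\ \min\{\operatorname{rank}(X): X\in\mathcal C\text{ satisfies these aggregates}\}.$$

Then $k_1\le k_2\le\dots\le k_m=k^*$, and their guarantee holds with $k_1$ in place of $k^*$. This suggests our question: *how many aggregates does it take to certify a better factor?* Since the matrices of bounded rank form a non-convex set, it is not clear that any number independent of $n$ and $m$ is enough.

Our contributions are as follows. We state them here for the unit Frobenius ball; Theorem 3.2 covers all orthogonally invariant norms.

- We prove a Helly theorem for rank. If every $10^{32k^2/\epsilon^2}$ of the constraints have a common solution of rank at most $k$ in $\mathcal C$, then there is an $\epsilon$-feasible matrix of rank at most $k$ (Theorem 4.3).
- We locate the exact limit of a single aggregate. For $r\ge k$, the condition $k_1\le k$ guarantees an $\epsilon$-feasible matrix of rank at most $r$, in all dimensions, if and only if $r\ge R:=k/(4\epsilon^2)$.
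- We determine the trade-off in between. For $k\le r<R$, the logarithm of the number of aggregates needed is $\Theta(k(R-r)^2/R)$, up to an additive $O(\log 2R)$.
- We show that some assumption on $\mathcal C$ is necessary. For general convex sets, no dimension-free number of aggregates certifies a factor below $1/\epsilon^2$ (Proposition 3.5).

## 2. Related Work and Background

In the language of mathematical programming, $k_1$ is the surrogate dual of RMP (Greenberg & Pierskalla, 1970). The bounds $k_N$ are its generalized surrogate duals, which Müller et al. (2022) studied for mixed-integer non-linear programs. Bounds on the rank of extreme points (Pataki, 1998; Tantipongpipat et al., 2019; Li & Xie, 2023) imply $k^*\le k_1+O(\sqrt m)$ for the sets considered here. Those results need no tolerance, but they concern only the first level and deteriorate with $m$.

Helly numbers measure the size of infeasibility certificates; see Basu et al. (2021). The closest predecessor of our upper bound is the dimension-free Helly theorem of Adiprasito et al. (2020). It says that if every $N$ members of a finite family of convex sets meet inside a Euclidean unit ball, then some point is within $1/\sqrt N$ of all members. It gives no control on the rank of that point. We show that preserving rank is possible, and that it raises the number of sets from $1/\epsilon^2$ to $\exp(\Theta(k^2/\epsilon^2))$. We know of no earlier bound of this kind in either direction.

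Our proofs borrow several ideas. The potential function in Section 4.1 is that of the perceptron analysis (Novikoff, 1962). Enumerating over the leading singular directions of one operator of bounded Frobenius norm appears in Shi and Wu (2015). In our setting each constraint has its own leading directions, so the cost of enumeration has to be amortized. The lower bound is a union bound over half-spaces of small measure, a method used for radii of convex bodies by Brieden et al. (2001). Aubrun and Szarek (2017) prove a bound of similar flavor on the number of tests needed to detect entanglement.

### 2.1. Aggregation

Let $\mathcal C_k=\{X\in\mathcal C:\operatorname{rank}(X)\le k\}$. Thus $k_N>k$ means that some $N$ aggregates have no common solution in $\mathcal C_k$.

**Lemma 2.1.** *If $\mathcal B\subseteq\mathcal C$ is compact, convex and disjoint from $\mathbb F$, then there is one aggregate that every point of $\mathcal B$ violates. Hence $k_N>k$ whenever $N$ such sets cover $\mathcal C_k$.*

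*Proof.* By compactness, $\max_{X\in\mathcal B}\min_i(\langle A_i,X\rangle-b_i)<0$. Apply the minimax theorem. □

### 2.2. Spectral Sets

Let $\|\cdot\|_{\mathcal C}$ be a matrix norm that depends only on the singular values $\sigma_1\ge\sigma_2\ge\cdots$. Such a norm is monotone in the singular values. We call $\mathcal C$ *spectral* if it is the unit ball of such a norm, or the intersection of that ball with the positive semi-definite (p.s.d.) cone. Our bounds depend on $\mathcal C$ only through

$$\nu=\max\{\|X\|_*:X\in\mathcal C_k\},$$

where $\|\cdot\|_*$ is the trace norm. For the Schatten $p$-norm, $\nu=k^{1-1/p}$.

We use two properties of spectral sets. First, truncating the singular value decomposition (SVD) of a matrix in $\mathcal C$ gives a matrix in $\mathcal C$. Second, $(\nu/k)P\in\mathcal C$ for every orthogonal projection $P$ of rank $k$. To see this, take a non-negative diagonal maximizer in the definition of $\nu$, supported on the first $k$ entries, and average over permutations of those entries.

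### 2.3. Standard Tools

**Theorem 2.2** (Bhatia & Kittaneh, 1990). *For matrices $U,V$ of the same size, $2\sigma_j(UV^T)\le\sigma_j(U^TU+V^TV)$ for all $j$.*

**Theorem 2.3** (Haussler & Welzl, 1987; Blumer et al., 1989). *For a probability measure on $\mathbb R^\ell$ and $0<\beta\le1/2$, there is a set of $O(\ell\beta^{-1}\log\beta^{-1})$ points of its support that meets every closed half-space of measure at least $\beta$.*

We also use that a $d\times d$ matrix of independent standard Gaussians has expected operator norm at most $2\sqrt d$ (Davidson & Szarek, 2001).

## 3. Certificate Complexity

**Definition 3.1.** *Let $N_{\mathcal C}(k,r,\epsilon)$ be the least $N\ge1$ such that every instance of RMP over $\mathcal C$ with $k_N\le k$ has an $\epsilon$-feasible matrix of rank at most $r$.*

Equivalently, whenever no such matrix exists, $N$ aggregates prove that $k^*>k$. The following is our main result.

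**Theorem 3.2.** *Let $\mathcal C$ be spectral, let $1\le k\le r\le n$ be integers, let $\epsilon>0$, and put $R=\nu^2/(4\epsilon^2)$. If $r\ge R$, then $N_{\mathcal C}(k,r,\epsilon)=1$. If $r<R$, then*

$$\exp\Big(\frac{k(R-r)^2}{72R}\Big)\ \le\ N_{\mathcal C}(k,r,\epsilon)\ \le\ C_0R^2\exp\Big(\frac{C_0\,k(R-r)^2}{R}\Big),$$

*where $C_0$ is an absolute constant. The upper bound holds for all $n$, and the lower bound holds for $n\ge2R$.*

We keep this notation throughout. When $r<R$ we write $\delta=1-r/R$, so that $k(R-r)^2/R=\delta^2kR$. We prove the lower bound now and the upper bounds in Section 4.

The hard instance requires subspaces of a certain dimension to carry nearly their share of the trace. A low-rank matrix fails this test on its kernel. However, a random low-rank matrix passes any one test, and any average of tests, with high probability.

**Theorem 3.3.** *Let $k\le r<R$ and $n\ge2R$. There is an instance over $\mathcal C$ with no $\epsilon$-feasible matrix of rank at most $r$, and a random matrix $X\in\mathcal C_k$ that violates each fixed aggregate with probability at most $\exp(-\delta^2kR/72)$.*

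*Proof.* Put $q=\lfloor R\rfloor$, $d=q+r\le n$ and $\gamma=\delta/3$. Identify $\mathbb R^d$ with the first $d$ coordinates. For each orthogonal projection $Q$ onto a $q$-dimensional subspace of $\mathbb R^d$, consider the constraint

$$\langle Q/\sqrt q,\,X\rangle\ \ge\ b:=(1-\gamma)\,\nu\sqrt q/d. \tag{1}$$

The function $\sqrt t/(t+r)$ decreases for $t\ge r$, and $r\le q\le R$. Therefore

$$b\ \ge\ (1-\gamma)\frac{\nu\sqrt R}{R+r}\ =\ \epsilon\,\frac{1-\delta/3}{1-\delta/2}\ >\ \epsilon .$$

The kernel of any $Y\in\mathcal C_r$ contains a $q$-dimensional subspace of $\mathbb R^d$. So $Y$ violates one of the constraints (1) by $b>\epsilon$. Violation by more than $\epsilon$ is an open condition and $\mathcal C_r$ is compact, so finitely many of the constraints exclude all of $\mathcal C_r$ in this way. These form our instance.

Let $G$ be a $d\times k$ standard Gaussian matrix, let $P$ project onto its range, and put $X=(\nu/k)P\in\mathcal C_k$. The matrix $\mathbb EX=(\nu/d)I_d\in\mathcal C$ satisfies (1), so the instance is feasible.

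Fix an aggregate, given by a convex combination $\bar Q$ of the projections. The matrix $X$ violates it exactly when $d\langle\bar Q,P\rangle<(1-\gamma)qk$. By rotation invariance, $\mathbb E[GG^T\mid P]=dP$. Each $\langle Q,GG^T\rangle$ is chi-squared with $qk$ degrees of freedom. Applying Jensen's inequality to the convex combination and to the conditional expectation gives, for $t>0$,

$$\mathbb E\,e^{-td\langle\bar Q,P\rangle}\le(1+2t)^{-qk/2}\le e^{qk(t^2-t)}.$$

Markov's inequality with $t=\gamma/2$ bounds the probability of violation by $e^{-qk\gamma^2/4}$. Since $q\ge R/2$, the theorem follows. □

By the union bound, this instance has $k_N\le k$ for every $N<\exp(\delta^2kR/72)$. This proves the lower bound in Theorem 3.2.

The same instance limits algorithms that generate constraints on demand. A *query* submits a matrix and receives a most violated constraint, with ties broken by index, or the reply that none is violated.

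**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, consider distinguishing instances with $k^*\le k$ from instances with no $\epsilon$-feasible matrix of rank at most $r$. A randomized algorithm that sees the constraints only through queries and succeeds with probability $2/3$ needs at least $\frac13\exp(\delta^2kR/72)$ queries.*

*Proof.* Form a second instance by replacing each constraint that the random $X$ violates with $0\ge0$. It has $k^*\le k$. Fix the coins of an algorithm making at most $T$ queries. With probability at least $1-T\exp(-\delta^2kR/72)$, the matrix $X$ satisfies every constraint returned on the original instance, and then the two runs coincide. The two acceptance probabilities must differ by at least $1/3$. □

Meka et al. (2008) suggested that their dependence on $\epsilon$ might be optimal. Corollary 3.4 confirms this for query-efficient algorithms, already on the Frobenius ball. For sets that are not spectral, even exponentially many aggregates may not help.

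**Proposition 3.5.** *Let $\mathcal C$ be the set of non-negative diagonal matrices of trace one, and let $1\le r<1/\epsilon^2$. For every $N$ and all large $n$, $N_{\mathcal C}(1,r,\epsilon)>N$.*

*Proof.* Fix $0<\gamma<r^{-1/2}-\epsilon$ and $n>N/\gamma^2$. Impose $r^{-1/2}\sum_{j\in J}X_{jj}\le\gamma$ for all sets $J$ of size $r$. The matrix $I/n$ is feasible, and no matrix in $\mathcal C_r$ is $\epsilon$-feasible. An aggregate reads $\sum_ja_jX_{jj}\le\gamma$ with $\|a\|_2\le1$, so it excludes at most $1/\gamma^2$ of the $n$ rank-one matrices in $\mathcal C$. Hence $k_N=1$. □

## 4. Methodology

We first treat a single aggregate. Put $\mathcal B=\{X\in\mathcal C:\|X\|_*\le\nu\}$, a compact convex set containing $\mathcal C_k$.

**Proposition 4.1.** *If $k_1\le k$ and $r\ge R$, then some matrix in $\mathcal C_r$ is within Frobenius distance $\epsilon$ of $\mathbb F$, and so is $\epsilon$-feasible.*

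*Proof.* By Lemma 2.1 there is $X\in\mathbb F\cap\mathcal B$. With $s=\sigma_r(X)$, the usual tail estimate (Foucart & Rauhut, 2013, Theorem 2.5) gives

$$\sum_{j>r}\sigma_j(X)^2\le s(\nu-rs)\le\frac{\nu^2}{4r}\le\epsilon^2 .$$

Truncate the SVD of $X$ after $r$ terms. □

Below the threshold we use two constructions. The first reaches rank $k$ itself and handles every $\delta$ bounded away from zero. The second handles small $\delta$.

### 4.1. Certificates via Lattice Search

We search over factorizations, so that every candidate has rank at most $k$. The constraints are then non-convex, and a violated constraint does not tell us in which direction to move. It does, however, order the directions by how much they can affect it. We branch over lattice moves in the leading directions. The logarithm of the number of moves of a given length turns out to be at most a constant times the progress that the correct move of that length makes.

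The argument is not specific to matrices. Let $\mathcal L\subseteq\mathbb R^\ell$ be closed and convex, with $0\in\mathcal L$ and $\|x\|_2\le\rho$ on $\mathcal L$. Let $\{f_i\}$ be a possibly infinite family of real functions on $\mathcal L$. Assume that each $f_i$ has a matrix $M_i$ with

$$|f_i(x)-f_i(y)|\le\|M_i(x-y)\|_2\quad(x,y\in\mathcal L),\qquad\|M_i\|_F\le\kappa. \tag{2}$$

Write $\Pi_{\mathcal L}$ for the Euclidean projection onto $\mathcal L$. For an integer $w\ge1$, let

$$\mathcal Z_w=\{z\in\mathbb Z^\ell:\ \|z\|_2^2=w,\ \ z_j=0\text{ for all }j>w\}.$$

> **Algorithm 1** Lattice-Search
>
> **Require:** $\mathcal L$, $\{(f_i,M_i)\}$, $\rho$, $\kappa$, $\epsilon$.
>
> **Initialize:** $h=\epsilon/(2\kappa)$, $B=\lfloor\rho^2/h^2\rfloor$, $I=\emptyset$, and a queue holding the node $(0,0)$.
>
> **While** the queue is non-empty:
> 1. Remove a node $(x,t)$. If $f_i(x)\ge-\epsilon$ for all $i$, **return** $x$.
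> 2. Choose $i$ with $f_i(x)<-\epsilon$ and add it to $I$.
> 3. Let $v_1,\dots,v_\ell$ be an orthonormal eigenbasis of $M_i^TM_i$, in order of decreasing eigenvalue.
> 4. For each $1\le w\le B-t$ and $z\in\mathcal Z_w$, add the node $\big(\Pi_{\mathcal L}(x+h\sum_jz_jv_j),\ t+w\big)$.
>
> **Return** $I$.

**Theorem 4.2.** *Algorithm 1 visits at most $10^B$ nodes, where $B=\lfloor4\kappa^2\rho^2/\epsilon^2\rfloor$. It returns either a point $x\in\mathcal L$ with $f_i(x)\ge-\epsilon$ for all $i$, or a set $I$ of at most $10^B$ indices such that the inequalities $f_i\ge0$, $i\in I$, have no common solution in $\mathcal L$.*

*Proof.* We first count the nodes. We have

$$|\mathcal Z_w|\le\sum_{z\in\mathbb Z^w}e^{w-\|z\|_2^2}=\Big(e\sum_{j\in\mathbb Z}e^{-j^2}\Big)^w\le5^w .$$

An integer $t\ge1$ is an ordered sum of positive integers in $2^{t-1}$ ways. So at most $2^{t-1}5^t$ nodes have second coordinate $t$, and the total is at most $1+\frac12\sum_{t=1}^B10^t\le10^B$.

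Suppose that the algorithm returns $I$, and that some $x^*\in\mathcal L$ has $f_i(x^*)\ge0$ for all $i\in I$. Call a visited node $(x,t)$ *good* if

$$\|x^*-x\|_2^2\le\rho^2-th^2 .$$

The initial node is good. Take a good node with the largest $t$, and let $i$ be the index chosen there. Let $\mu_1\ge\dots\ge\mu_\ell\ge0$ be the eigenvalues of $M_i^TM_i$, and put $g_j=\langle v_j,x^*-x\rangle/h$. Since $f_i(x^*)-f_i(x)>\epsilon$, condition (2) gives

$$\sum_j\mu_jg_j^2>\frac{\epsilon^2}{h^2}=4\kappa^2\ge4\sum_j\mu_j .$$

The $\mu_j$ are non-negative and non-increasing. Summation by parts therefore yields a $d$ with $\sum_{j\le d}g_j^2>4d$.

Let $z_j$ be $g_j$ rounded toward zero for $j\le d$, and let $z_j=0$ for $j>d$. Then $\|z\|_2>2\sqrt d-\sqrt d$. So $w=\|z\|_2^2$ exceeds $d$, which shows that $z\in\mathcal Z_w$. Rounding toward zero also gives $(g_j-z_j)^2\le g_j^2-z_j^2$ for every $j$. Hence

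$$\Big\|x^*-x-h\sum_jz_jv_j\Big\|_2^2\le\|x^*-x\|_2^2-wh^2\le\rho^2-(t+w)h^2 .$$

The left side is non-negative, so $t+w\le B$ and the corresponding node is visited. Projection onto $\mathcal L$ does not increase the distance to $x^*$, so that node is good. This contradicts the choice of $t$. □

We now specialize to RMP.

**Theorem 4.3.** *Let $\mathcal C$ be spectral and $N=10^{\lfloor128kR\rfloor}$. Take any family of constraints $\langle A_i,X\rangle\ge b_i$ with $\|A_i\|_F\le1$. If every subfamily of at most $N$ constraints has a solution in $\mathcal C_k$, then some matrix in $\mathcal C_k$ is $\epsilon$-feasible.*

*Proof.* In the p.s.d. case, let $L$ range over $\mathbb R^{n\times k}$ and put

$$\Phi(L)=LL^T,\qquad\hat A_i=\tfrac12(A_i+A_i^T).$$

Otherwise let $L=\binom UV$ range over $\mathbb R^{2n\times k}$ and put

$$\Phi(L)=2UV^T,\qquad\hat A_i=\begin{pmatrix}0&A_i\\A_i^T&0\end{pmatrix}.$$

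In both cases $\hat A_i$ is symmetric, $\|\hat A_i\|_F^2\le2$, and $\langle A_i,\Phi(L)\rangle=\langle\hat A_i,LL^T\rangle$.

Let $\mathcal L=\{L:\|L^TL\|_{\mathcal C}\le1\}$, where $L^TL$ is padded with zeros to size $n\times n$. This set is convex, because $L\mapsto L^TL$ is convex in the p.s.d. order and the norm is monotone on p.s.d. matrices. For $L\in\mathcal L$ we have $L^TL\in\mathcal C_k$, so $\|L\|_F^2=\|L^TL\|_*\le\nu$.

Moreover, $\Phi(\mathcal L)=\mathcal C_k$. This is immediate in the p.s.d. case. In the other case, Theorem 2.2 gives $\Phi(\mathcal L)\subseteq\mathcal C_k$. Conversely, a matrix in $\mathcal C_k$ with $k$-term SVD $U_0\Sigma V_0^T$ is obtained from $U=U_0(\Sigma/2)^{1/2}$ and $V=V_0(\Sigma/2)^{1/2}$, for which $L^TL=\Sigma$.

Put $f_i(L)=\langle A_i,\Phi(L)\rangle-b_i$. For $L,L'\in\mathcal L$,

$$|f_i(L)-f_i(L')|=|\langle\hat A_i(L-L'),\,L+L'\rangle|\le2\sqrt\nu\,\|\hat A_i(L-L')\|_F .$$

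The linear map $E\mapsto2\sqrt\nu\,\hat A_iE$ acts separately on the $k$ columns of $E$, so its squared Frobenius norm is at most $8k\nu$. Apply Theorem 4.2 with $\kappa^2=8k\nu$ and $\rho^2=\nu$. Then $4\kappa^2\rho^2/\epsilon^2=128kR$. □

**Corollary 4.4.** *Let $\mathcal C$ and $N$ be as in Theorem 4.3.*

*(a) Given a family of closed convex sets, suppose that every subfamily of at most $N$ sets has a common point in $\mathcal C_k$. Then some matrix in $\mathcal C_k$ is within Frobenius distance $\epsilon$ of every set in the family.*

*(b) If an instance of RMP has $k_N\le k$, then some matrix in $\mathcal C_k$ is within Frobenius distance $\epsilon$ of $\mathbb F$.*

*Proof.* The distance from a point to a closed convex set is the largest amount by which it violates a valid inequality with unit normal. For (a), apply Theorem 4.3 to all such inequalities of all the sets.

For (b), fix $\eta>0$ and consider the inequalities $\langle A,X\rangle\ge\min_{Y\in\mathbb F}\langle A,Y\rangle-\eta$ with $\|A\|_F=1$. The points of $\mathcal C$ satisfying the reverse weak inequality form a compact convex set disjoint from $\mathbb F$. By Lemma 2.1, each of our inequalities is therefore implied on $\mathcal C$ by one aggregate. Theorem 4.3 gives a matrix in $\mathcal C_k$ within $\epsilon+\eta$ of $\mathbb F$. Let $\eta\to0$ and use compactness. □

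### 4.2. Certificates via Random Tests

Suppose that $r$ is slightly below $R$ and no $\epsilon$-feasible matrix of rank at most $r$ exists. Then every matrix in $\mathbb F\cap\mathcal B$ is nearly extremal in the tail estimate of Proposition 4.1. We show that a convex set of such matrices is rigid: in one common pair of bases, all its members look like multiples of the identity. Random traceless tests then separate them from $\mathcal C_k$.

**Lemma 4.5.** *Let $\delta\le1/5000$. Let $K$ be a non-empty convex set of matrices, each satisfying $\|X\|_*\le2r$ and $\sum_{j>r}\sigma_j(X)^2\ge(1-\delta)r$. Then there are $U,V\in\mathbb R^{n\times d}$ with orthonormal columns and $1.8r\le d\le3r$ such that the following holds. Write $S(Z)$ for the symmetric part of $U^TZV$. For every $X'\in K$ and every traceless symmetric $G$,*

$$\operatorname{Tr}S(X')>r,\qquad\langle G,S(X')\rangle\le320\,\delta r\,\|G\|_{\rm op}.$$

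*Proof.* Let $X\in K$ have singular values $\sigma_j$ and singular vectors $u_j,v_j$, and put $s=\sigma_r$. Expanding the right side verifies the identity

$$r-\sum_{j>r}\sigma_j^2=r(1-s)^2+s(2r-\|X\|_*)+s\sum_{j\le r}(\sigma_j-s)+\sum_{j>r}\sigma_j(s-\sigma_j).$$

The left side is at most $\delta r$ and all four terms on the right are non-negative. In particular $0.9\le s\le1.1$.

Let $W=\sum_{\sigma_j\ge s/2}u_jv_j^T$, and let $d$ be its rank. For $0\le\sigma\le s$ we have $\min(\sigma,s-\sigma)\le2\sigma(s-\sigma)/s$. The identity therefore gives $\|X-sW\|_*+(2r-\|X\|_*)\le2\delta r/s$. With $\eta=3\delta r$, it follows that

$$\|X-sW\|_*\le\eta,\qquad|sd-2r|\le\eta. \tag{3}$$

Hence $1.8r\le d\le3r$. Fix this $X$ and write $W=UV^T$.

Now take any $X'\in K$ and let $X''=(X+X')/2\in K$. Define $(s',W',d')$ and $(s'',W'',d'')$ from these matrices in the same way. By (3), the matrix

$$E=s''W''-\tfrac12(sW+s'W')$$

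has $\|E\|_*\le2\eta$. Taking its inner product with $W''$ and using (3) again gives

$$s\big(d-\langle W,W''\rangle\big)+s'\big(d'-\langle W',W''\rangle\big)\le8\eta .$$

Both terms are non-negative, so $d-\langle W,W''\rangle\le9\eta$.

The row space of $W''$ meets the kernel of $W$ in dimension at least $d''-d$. Every unit vector $v$ in this intersection has $\|Ev\|_2\ge s''-s'/2\ge0.35$. Thus $0.35(d''-d)\le\|E\|_*$, and $d''-d\le6\eta$. Consequently

$$\|W-W''\|_F^2=(d''-d)+2\big(d-\langle W,W''\rangle\big)\le24\eta .$$

The same bound holds for $W'$, so $\|W-W'\|_F^2\le96\eta$. The Eckart–Young theorem gives $d-d'\le\|W-W'\|_F^2$, and therefore

$$d-\langle W,W'\rangle=\tfrac12\|W-W'\|_F^2+\tfrac12(d-d')\le96\eta .$$

The left side is the trace of the p.s.d. matrix $I_d-S(W')$. Since $S$ does not increase the trace norm,

$$\|S(X')-s'I_d\|_*\le\eta+1.1\cdot96\eta\le320\,\delta r .$$

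This gives the second claim. The first follows from $s'd\ge1.62r$ and $320\delta\le0.064$. □

**Theorem 4.6.** *If $k\le r<R$ and $\delta\le1/5000$, then $N_{\mathcal C}(k,r,\epsilon)\le O(r^2)\exp(O(\delta^2kr))$.*

*Proof.* Rescale $\mathcal C$, the $b_i$ and $\epsilon$ by a common factor so that $\nu=2r$. This preserves $R$ and gives $\epsilon^2=(1-\delta)r$. Take an instance with no $\epsilon$-feasible matrix of rank at most $r$. We cover $\mathcal C_k$ by sets to which Lemma 2.1 applies.

If $K=\mathbb F\cap\mathcal B$ is empty, the single set $\mathcal B$ suffices. Otherwise $K$ satisfies the hypotheses of Lemma 4.5, because the rank-$r$ truncations of its members are not $\epsilon$-feasible. Take $d$ and $S$ from that lemma, and put $\theta=2000\,\delta r\sqrt d$. Call a traceless symmetric $G$ a *test* if $\|G\|_{\rm op}\le5\sqrt d$. By the lemma, the compact convex sets

$$\mathcal B_*=\{Z\in\mathcal B:\operatorname{Tr}S(Z)\le r\},\qquad\mathcal B_G=\{Z\in\mathcal B:\langle G,S(Z)\rangle\ge\theta\}$$

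are disjoint from $\mathbb F$ for every test $G$.

Fix $Z\in\mathcal C_k\setminus\mathcal B_*$. The quadratic form of $S(Z)$ vanishes on the kernel of $U^TZV$, so $S(Z)$ has at most $k$ positive eigenvalues. Let $P$ project onto their eigenvectors. Put $\gamma=5000\delta\le1$ and

$$H=\gamma\sqrt d\,\Big(P-\frac{\operatorname{Tr}P}{d}I_d\Big).$$

Then $H$ is traceless, $\|H\|_{\rm op}\le\sqrt d$ and $\|H\|_F^2\le\gamma^2dk$. Since $\langle P,S(Z)\rangle\ge\operatorname{Tr}S(Z)>r$ and $k\le r\le d/1.8$,

$$\langle H,S(Z)\rangle\ge\gamma\sqrt d\,(1-k/d)\,r\ge\theta .$$

Let $G$ be a standard Gaussian vector in the space of traceless symmetric $d\times d$ matrices. It is an orthogonal projection of a matrix of independent standard Gaussians, so Jensen's inequality gives $\mathbb E\|G\|_{\rm op}\le2\sqrt d$. By Markov's inequality and symmetry, the set

$$\mathcal E=\{G:\|G\|_{\rm op}\le4\sqrt d,\ \langle G,S(Z)\rangle\ge0\}$$

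has probability at least $1/4$. Every $G\in\mathcal E+H$ is a test with $Z\in\mathcal B_G$. A change of variables and the Cauchy–Schwarz inequality give

$$\Pr[\mathcal E]=\mathbb E\Big[\mathbf 1_{\mathcal E+H}(G)\,e^{\langle H,G\rangle-\|H\|_F^2/2}\Big]\le\Pr[\mathcal E+H]^{1/2}\,e^{\|H\|_F^2/2}.$$

Hence $\Pr[\mathcal E+H]\ge\beta:=e^{-\gamma^2dk}/16$.

Now condition $G$ on being a test. For every $Z\in\mathcal C_k\setminus\mathcal B_*$, the half-space $\{G:\langle G,S(Z)\rangle\ge\theta\}$ has probability at least $\beta$. By Theorem 2.3, some $O(d^2\beta^{-2})$ tests meet all these half-spaces. The corresponding sets $\mathcal B_G$, together with $\mathcal B_*$, cover $\mathcal C_k$. Since $d\le3r$, Lemma 2.1 completes the proof. □

*Proof of Theorem 3.2.* Proposition 4.1 covers $r\ge R$, and the lower bound was proved in Section 3. For the upper bound, use Theorem 4.6 if $\delta\le1/5000$. Otherwise use Theorem 4.3, noting that $kR=O(\delta^2kR)$ in that range. □

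### 4.3. Discussion

**Queries.** Algorithm 1 makes one query per node. Together with Corollary 3.4, this shows that the query complexity of the distinguishing problem is $\exp(\Theta(kR))$, up to a constant factor, for $k\le r\le R/2$ and $n\ge2R$. This holds with or without randomization.

**Higher degree.** Theorem 4.2 also gives a Helly theorem for polynomial inequalities. Let $T_i$ be symmetric tensors of order $p$ with $\|T_i\|_F\le1$. On the unit ball, telescoping gives

$$|\langle T_i,x^{\otimes p}-y^{\otimes p}\rangle|\le p\,\|T_i(x-y,\cdot,\dots,\cdot)\|_F,$$

so (2) holds with $\kappa=p$. Thus, if every $10^{4p^2/\epsilon^2}$ of the inequalities $\langle T_i,x^{\otimes p}\rangle\ge b_i$ have a common solution in the ball, then one point of the ball satisfies all of them within $\epsilon$. For $p=2$, Theorem 3.3 with $k=1$ shows that the order $1/\epsilon^2$ in the exponent is optimal.

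**Limitations.** The hard instances necessarily have exponentially many constraints, since $k_m=k^*$. Our lower bounds therefore do not restrict algorithms that read a short list of constraints in full. We have made no attempt to optimize the constants in the exponents.

## 5. Low-rank Kernel Learning

Meka et al. (2008) cast kernel learning as RMP over $\mathcal C=\{X\succeq0:\|X\|_F\le1\}$. The constraints bound the distances between labeled pairs of points and require alignment with a baseline kernel. Here $\nu=\sqrt k$.

A kernel of unit norm on $n$ points has typical entries of size $O(1/n)$, so an additive tolerance on each pair constraint is a weak guarantee. Corollary 4.4(b) controls the distance to an exactly feasible kernel instead, and is unaffected by the scaling of the constraints.

**Corollary 5.1.** *For every feasible kernel learning instance, every $1\le k\le n$ and every $\epsilon>0$, at least one of the following holds.*

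*(a) Some kernel in $\mathcal C$ of rank at most $k$ is within Frobenius distance $\epsilon$ of a kernel in $\mathcal C$ that satisfies all the constraints.*

*(b) There is a list of at most $10^{32k^2/\epsilon^2}$ aggregates that no kernel in $\mathcal C$ of rank at most $k$ satisfies.*

The length of the list depends on neither the number of points nor the number of labeled pairs. Our lower bound uses general linear constraints, and we do not know whether it persists for pair constraints alone.

## 6. Conclusion

We determined how many aggregated constraints are needed to certify a given quality of approximation for rank minimization over spectral sets. One aggregate reaches exactly the rank $R=\nu^2/(4\epsilon^2)$. Reaching $(1-\delta)R$ takes $\exp(\Theta(\delta^2kR))$ aggregates, up to a factor $O(R^2)$, and $\exp(O(kR))$ of the original constraints remove the loss in rank altogether.

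Two regimes remain open. The first is the narrow window $\delta^2kR=O(\log R)$, where the polynomial factor dominates. The second is small dimension, $n<2R$, where our upper bounds hold but need not be tight.
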